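# A multi-step Levenberg–Marquardt method with unevenly spaced Jacobians: the optimal R-order under a Lipschitz Jacobian and a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$-step Levenberg–Marquardt method uses one Jacobian per $m$ function values. It has order $m+1$ when the Jacobian is Lipschitz continuous and a local error bound holds. We determine the best R-order that can be guaranteed under these hypotheses with the same average budget. It depends only on $m$ and the rank $r$ of the Jacobian at the solution, and it exceeds $m+1$ for all $m\ge2$. It is attained by a Levenberg–Marquardt method that is not told $r$, and no adaptive or randomized method can guarantee more. The order is an explicit limit, which we evaluate in closed form for all $m$ when $r$ lies outside a set of density zero. Uneven spacing of the Jacobians is essential in general. For $m=r\to\infty$ the optimal order is asymptotic to $r^2/(\mathrm e\ln^2r)$, whereas methods that take a Jacobian after every $m$ function values cannot guarantee order $r+2$.

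*Keywords:* Systems of nonlinear equations, Levenberg–Marquardt method, Local error bound, Secant update, Optimal order

*MSC:* 65H10, 65K05, 90C30

## 1. Introduction

We consider the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable with Jacobian $J$. The solution set $X^*$ is assumed nonempty, $\|\cdot\|$ is the 2-norm, and $F_k=F(x_k)$.

Newton's method needs a nonsingular Jacobian. The Levenberg–Marquardt (LM) method [1, 2] avoids this requirement by taking the step
$$d=-\big(J(x)^TJ(x)+\lambda I\big)^{-1}J(x)^TF(x).\tag{2}$$
Yamashita and Fukushima [3] and Fan and Yuan [4] proved its quadratic convergence under a local error bound, which allows nonisolated solutions.

Jacobians are expensive, so it pays to reuse the matrix in (2). Fan [5] obtained order three with two steps, and Yang [6] obtained order four with three. Fan [7] and Chen, Ma and Su [8, Theorem 4.6] obtained order $m+1$ with $m$ steps, as Shamanskii [9] had done for nonsingular systems. Fan, Huang and Pan [10] choose the number of steps adaptively. To our knowledge, $m+1$ is the best published order for this budget under a Lipschitz Jacobian and a local error bound.

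We ask what the same budget can achieve at best. When a method has used $N$ function values, let $\mathrm{NJ}(N)$ be the number of Jacobians it has used and $\mathrm{err}(N)$ the distance from its current iterate to $X^*$. A convergent run has *budget* $m$ if $\limsup \mathrm{NJ}(N)/N\le1/m$. Its *order* is then
$$\liminf_{N\to\infty}|\ln \mathrm{err}(N)|^{m/N}.\tag{3}$$
This is the usual R-order if each iteration uses one Jacobian and $m$ function values.

Let $r\ge1$ be the rank of the Jacobian at the solution, and let $\tau\in(1,2)$ solve $\tau^{r+1}=\tau^r+1$. Put
$$D_j=\sqrt{j^2+4j-4},\qquad \rho_j=\frac{j+2+D_j}{2},\qquad p=\max\{j\ge1: D_j\le\tau^{r+1}\}.\tag{4}$$
Under the hypotheses of [8], we attain the order $\rho^*(m,r)$ defined in (9) below (Theorem 4.6). We prove that no method can guarantee more under those hypotheses (Theorem 5.1). We also show (Theorem 6.2) that
$$\rho^*(m,r)=\begin{cases}\rho_m,& m\le p,\\ \rho_p\,\tau^{m-p},& m\ge p\ \text{ and }\ D_p\ge\tau^r.\end{cases}$$
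The condition $D_p\ge\tau^r$ fails only for a set of ranks of density zero. For those ranks we give asymptotically matching bounds. In all cases $\rho^*(m,r)\ge\rho_m$, and $\rho_m>m+1$ for $m\ge2$.

Several ingredients come from earlier work. King [11] and Werner [12] evaluate the Jacobian at a predicted point and reuse the last function value. With more smoothness than we assume, this gives order $1+\sqrt2$ for $m=1$. Our Jacobian update is a weighted least squares fit, in the spirit of Thomas [13] and of Bierlaire, Crittin and Thémans [14]. The number $\tau$ is the classical secant order [15], which Griewank, Schlenkrich and Walther [16] attained for a two-sided rank-one update without assuming independent steps. We avoid that assumption by a determinant argument familiar from least squares estimation [17].

Limits on the order are classically proved with perturbations that the data cannot detect [18], and Section 5 uses a randomized form of this idea. Recent related work gives order barriers for fixed numbers of evaluations per cycle [19] and global complexity bounds for convex optimization with lazy Hessians [20].

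Section 2 states the algorithm and Section 3 proves its global convergence. Section 4 derives its order, Section 5 proves optimality, and Section 6 evaluates the order.

## 2. The multi-step Levenberg–Marquardt algorithm

We first describe how many steps are taken with each Jacobian. Fix $r$ and let $\mathcal K=\{(a,b):0<a\le b\le2a\}$. For $v=(a,b)$ define
$$\alpha_i=b\ \ (i\le0),\qquad\alpha_1=2a,\qquad\alpha_{i+1}=\alpha_i+\alpha_{i-r}\ \ (i\ge1),\tag{5}$$
and put $M_iv=(\alpha_i,\alpha_{i+1})$ for $i\ge0$. Later, $a$ and $b$ will measure the number of correct digits at the current iterate and at the Jacobian point. The $M_i$ are nonnegative matrices, and
$$M_i=\begin{pmatrix}2&i-1\\2&i\end{pmatrix}\ \ (1\le i\le r),\qquad M_i=M_{i-1}+M_{i-1-r}\ \ (i>r).\tag{6}$$
Vector inequalities are componentwise. For $v\in\mathcal K$, induction gives $\alpha_i\le\alpha_{i+1}\le2\alpha_i$. Hence $M_iv\in\mathcal K$ and $M_iv\le M_{i+1}v$. Induction also gives
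$$\max\{\tau^ia,\ 2a+(i-1)b\}\le\alpha_i\le2^ia\qquad(i\ge1).\tag{7}$$

A *word* $w=(i_1,\dots,i_s)$ is a finite sequence of positive integers. Let $P(w)$ be the first component of $M_{i_s}\cdots M_{i_1}(1,1)$. This vector lies between $P(w)(1,1)$ and $2P(w)(1,1)$, so concatenation satisfies
$$P(ww')\ge P(w)P(w').\tag{8}$$
Let $\Phi_s$ be the largest $P(w)$ over words with at most $s$ letters and sum $ms$. Then $\Phi_{s+s'}\ge\Phi_s\Phi_{s'}$ and $\Phi_s\le2^{ms}$. By Fekete's lemma we may define
$$\rho^*=\rho^*(m,r)=\lim_{s\to\infty}\Phi_s^{1/s}=\sup_s\Phi_s^{1/s}.\tag{9}$$

**Lemma 2.1.** *Let $1\le j\le m$. The word with $s$ letters*
$$w_s=\big((m-j)s+j,\ j,\ \dots,\ j\big)\tag{10}$$
*satisfies $P(w_s)\ge\frac12\tau^{(m-j)s}\rho_j^{s-1}$. Hence $\rho^*\ge\rho_j\tau^{m-j}$.*

**Proof.** We have $\rho_j^2=(j+2)\rho_j-2$ and $\rho_j\ge2$. Thus $v=(\rho_j-1,\rho_j)$ lies in $\mathcal K$, and (7) gives $M_jv\ge\rho_jv$. Since $(1,1)\ge v/\rho_j$, the last $s-1$ letters have $P\ge\frac12\rho_j^{s-1}$. Apply (7) to the first letter, and then use (8). ∎

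A *schedule* is an infinite sequence of positive integers. We use concatenations $w_1w_2w_3\cdots$, where $w_s$ either attains $\Phi_s$ or is given by (10). In the second case, a long stretch without Jacobians is followed by a burst of closely spaced ones.

**Algorithm 2.2.** The algorithm stops whenever it evaluates $F$ at a solution.

*Step 1.* Given $x_0$ and a schedule for each possible rank $1,\dots,n$, set $z_0=x_0$ and $k=0$. Let $V$ be the empty matrix.

*Step 2.* Compute $J_k=J(z_k)$ and the number $r_k$ of its singular values that exceed $\|F_k\|^{1/4}$. If $r_k=0$, set $y=x_k$ and go to Step 5. Keep $V$ if it has $r_k$ columns and $\sigma_{\min}(J_kV)\ge\frac12\sigma_{r_k}(J_k)$. Otherwise let $V$ consist of the leading $r_k$ right singular vectors of $J_k$. Let $m_k$ be entry $k+1$ of the schedule for rank $r_k$.

*Step 3.* Set $y_0=x_k$ and $B_0=B_1=J_kV$. For $j=0,1,\dots$ do the following.

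(i) Choose $\lambda_j\in[0,\|F(y_j)\|]$. Let $s_j$ be the least-norm minimizer of $\|F(y_j)+B_js\|^2+\lambda_j\|s\|^2$, and set $y_{j+1}=y_j+Vs_j$. If $j=m_k$, go to Step 4.

(ii) Evaluate $F(y_{j+1})$. If $\|F(y_{j+1})\|>\frac12\|F(y_j)\|$, set $y=y_j$ and go to Step 5.

(iii) If $j=0$, set $\eta=\|y_1-z_k\|+\|s_0\|^2$ and $H_1=\eta^{-2}I$. If $j\ge1$, set
$$\omega_j=\frac{s_j}{j\|s_j\|^2},\quad H_{j+1}=H_j+\omega_j\omega_j^T,\quad B_{j+1}=B_j+\frac{F(y_{j+1})-F(y_j)-B_js_j}{j\|s_j\|^2}\,\omega_j^TH_{j+1}^{-1}.\tag{11}$$

*Step 4.* Set $x_{k+1}=y_{m_k}$. Set $z_{k+1}=y_{m_k+1}$ if $\|s_{m_k}\|\le\|F_{k+1}\|^{1/2}$, and $z_{k+1}=x_{k+1}$ otherwise. Increase $k$ and go to Step 2.

*Step 5.* Compute $J(y)$, and stop if $J(y)^TF(y)=0$. Find the first $\mu\in\{1,4,16,\dots\}$ for which the step (2) at $y$, with $\lambda=\mu\|F(y)\|$, satisfies
$$\|F(y+d)\|^2\le\|F(y)+J(y)d\|^2+\lambda\|d\|^2.\tag{12}$$
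Set $x_{k+1}=z_{k+1}=y+d$, increase $k$ and go to Step 2.

The test in (ii) excludes $s_j=0$ in (iii). Test (12) is the majorization test used in [21]. It holds for large $\mu$, because $\lambda\|d\|\to\|J(y)^TF(y)\|>0$ while the linearization error is $o(\|d\|)$. The norms $\|F_k\|$ are nonincreasing, and
$$\|z_k-x_k\|\le\|F_k\|^{1/2}.\tag{13}$$
An iteration that ends in Step 4 uses one Jacobian and $m_k$ function values. Each change of $B_j$ has rank one, so for $\lambda_j=0$ its QR factorization can be updated rather than recomputed.

## 3. The global convergence

**Assumption 3.1.** $J$ and $F$ are Lipschitz continuous on $\mathbb R^n$, with constants $L_1$ and $L_2$.

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 2.2 either stops or satisfies $\|J(x_k)^TF_k\|\to0$.*

**Proof.** If the residual is halved in Step 3(ii) infinitely often, then $F_k\to0$, and the claim follows from $\|J\|\le L_2$. Otherwise every late iteration reaches Step 5 with $y=x_k$. There $\|F_k+J(x_k)d\|\le\|F_k\|$ and $\|d\|^2\le\|F_k\|/(4\mu)$. The linearization error is at most $\frac12L_1\|d\|^2$, so
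$$\|F(x_k+d)\|^2\le\|F_k+J(x_k)d\|^2+\Big(L_1+\frac{L_1^2}{16\mu}\Big)\|F_k\|\|d\|^2.$$
Thus (12) holds once $\mu\ge2L_1$, and the accepted $\mu$ is at most $\bar\mu=\max\{1,8L_1\}$. With $g=J(x_k)^TF_k$, inequality (12) gives
$$\|F_k\|^2-\|F_{k+1}\|^2\ge g^T\big(J(x_k)^TJ(x_k)+\lambda I\big)^{-1}g\ge\frac{\|g\|^2}{L_2^2+\bar\mu\|F_0\|}.$$
The left side tends to zero. ∎

## 4. The local convergence

**Assumption 4.1.** On a ball around $x^*\in X^*$, $J$ is Lipschitz continuous with constant $L$, and $\|F(x)\|\ge c\operatorname{dist}(x,X^*)$ for some $c>0$.

Let $r=\operatorname{rank}J(x^*)$, and let the columns of $U$ be an orthonormal basis of the range of $J(x^*)$. If $r\ge1$, put $\sigma=\sigma_r(J(x^*))$. We set $\sigma_{n+1}=0$. The next lemma is a form of the structure theorem of Behling and Iusem [22].

**Lemma 4.2.** *Under Assumption 4.1, the following hold for all $x$ near $x^*$.*

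(a) $\|F(x)\|\le2\|U^TF(x)\|$.

(b) $\sigma_{r+1}(J(x))\le L\operatorname{dist}(x,X^*)$.

(c) *If $r\ge1$ and $V\in\mathbb R^{n\times r}$ has orthonormal columns with $\sigma_{\min}(J(x^*)V)\ge\sigma/4$, then $x+\operatorname{range}V$ contains a solution $\hat x$ with $\|x-\hat x\|\le8\|F(x)\|/\sigma$.*

**Proof.** Let $\bar x$ be a solution nearest to $x$. Then $\|\bar x-x^*\|\le2\|x-x^*\|$. By the error bound, for $x$ near $x^*$,
$$\|F(x)-J(x^*)(x-\bar x)\|\le2L\|x-x^*\|\|x-\bar x\|\le\tfrac12\|F(x)\|.$$
Hence $\|(I-UU^T)F(x)\|\le\frac12\|F(x)\|$, which gives (a).

Apply (a) at $\bar x+tv$, divide by $t$ and let $t\downarrow0$. This gives $\|J(\bar x)v\|\le2\|U^TJ(\bar x)v\|$ for all $v$. So $J(\bar x)$ has rank at most $r$, and Weyl's inequality gives (b).

For (c), let $T(s)=s-(U^TJ(x^*)V)^{-1}U^TF(x+Vs)$. Then $\|T(0)\|\le4\|F(x)\|/\sigma$. On the ball $\|s\|\le8\|F(x)\|/\sigma$ we have $\|T'(s)\|\le(4L/\sigma)\|x+Vs-x^*\|\le\frac12$. So $T$ has a fixed point $s$ in this ball, and $F(x+Vs)=0$ by (a). ∎

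If $r=0$, then $F$ vanishes near $x^*$ by (a), and the algorithm stops on arriving there. We therefore take $r\ge1$. In this section $C$ denotes constants independent of $k$, $j$, $m_k$ and $V$.

### 4.1. Properties of the trial steps

**Lemma 4.3.** *Let Assumption 4.1 hold, and let $x_k$ lie in a sufficiently small neighbourhood of $x^*$, which does not depend on $m_k$. Then $r_k=r$, and $x_k+\operatorname{range}V$ contains a solution $\hat x$ with $\|x_k-\hat x\|\le8\|F_k\|/\sigma$.*

*Put $\varepsilon_j=\|y_j-\hat x\|$ and $\delta=\|z_k-\hat x\|$. Unless the algorithm stops, the iteration ends in Step 4 with $z_{k+1}=y_{m_k+1}$, and $\varepsilon_{j+1}\le\varepsilon_j/2$ for $0\le j\le m_k$. Moreover,*
$$\varepsilon_1\le C\varepsilon_0(\varepsilon_0+\delta),\qquad C^{-1}\varepsilon_1\le\eta\le C(\delta+\varepsilon_0^2),\tag{14}$$
$$\varepsilon_{j+1}\le C\big(\varepsilon_j^2+(s_j^TH_j^{-1}s_j)^{1/2}\big)\qquad(1\le j\le m_k).\tag{15}$$

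**Proof.** By (13), $z_k$ is close to $x^*$. Lemma 4.2(b) gives
$$\sigma_{r+1}(J_k)\le L\big(\|F_k\|^{1/2}+\|F_k\|/c\big)<\|F_k\|^{1/4}<\sigma_r(J_k),$$
so $r_k=r$. Step 2 then ensures $\sigma_{\min}(J(x^*)V)\ge\sigma/4$, and Lemma 4.2(c) supplies $\hat x$. Shrinking the neighbourhood makes $\varepsilon_0$ and $\delta$ as small as we wish.

Put $A=J(\hat x)V$, so that $\sigma_{\min}(A)\ge\sigma/5$, and write $y_j=\hat x+Ve_j$. As long as $\varepsilon_j\le\varepsilon_0$,
$$\|F(y_j)-Ae_j\|\le L\varepsilon_j^2,\qquad C^{-1}\varepsilon_j\le\|F(y_j)\|\le C\varepsilon_j.\tag{16}$$
If also $\|B_j-A\|\le\sigma/10$, the identity
$$e_{j+1}=(B_j^TB_j+\lambda_jI)^{-1}\big(\lambda_je_j+B_j^T(B_je_j-F(y_j))\big)$$
gives
$$\varepsilon_{j+1}\le C\big(\varepsilon_j^2+\|(B_j-A)e_j\|\big).\tag{17}$$

Since $\|B_0-A\|\le L\delta$, this proves the first part of (14). In particular $\varepsilon_1\le\varepsilon_0/2$ and $\varepsilon_0/2\le\|s_0\|\le2\varepsilon_0$. Next,
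$$\big|\,\|y_1-z_k\|-\delta\,\big|\le\varepsilon_1\le C\varepsilon_0^2+\delta/2.$$
So $\eta$ and $\delta+\varepsilon_0^2$ agree up to constant factors. This proves the rest of (14) and shows that $\|B_1-A\|\le C\eta$.

Now let $j\ge1$, and suppose that $\varepsilon_{i+1}\le\varepsilon_i/2$ for all $i<j$. For $1\le i<j$ put
$$g_i=\frac{F(y_{i+1})-F(y_i)-As_i}{i\|s_i\|^2},\qquad\text{so that}\qquad\|g_i\|\le\frac{L\varepsilon_i}{i\|s_i\|}\le\frac{2L}{i}.$$
By (11), $(B_{i+1}-A)H_{i+1}=(B_i-A)H_i+g_i\omega_i^T$. Hence $(B_j-A)H_j=E\Omega^T$ and $H_j=\Omega\Omega^T$, where
$$E=[\eta^{-1}(B_1-A),g_1,\dots,g_{j-1}],\qquad\Omega=[\eta^{-1}I,\omega_1,\dots,\omega_{j-1}].$$
Since $\sum i^{-2}<\infty$, we have $\|E\|\le C$. Therefore, for every $v$,
$$\|(B_j-A)v\|\le C\|\Omega^TH_j^{-1}v\|=C(v^TH_j^{-1}v)^{1/2}\le C\eta\|v\|.\tag{18}$$
Thus (17) applies and gives $\varepsilon_{j+1}\le C(\varepsilon_0+\eta)\varepsilon_j\le\varepsilon_j/2$, which continues the induction.

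The ratios $\varepsilon_{j+1}/\varepsilon_j$ are in fact uniformly small. By (16), every step halves the residual, and $\|s_{m_k}\|\le C\|F(y_{m_k})\|\le\|F(y_{m_k})\|^{1/2}$. Finally, insert $e_j=e_{j+1}-s_j$ in (17), apply (18), and absorb the term $C\eta\varepsilon_{j+1}$ on the left. This gives (15). ∎

### 4.2. The gain from one Jacobian

**Lemma 4.4.** *In the setting of Lemma 4.3, suppose that $\varepsilon_0\le\mathrm e^{-a}$ and $\delta\le\mathrm e^{-b}$ with $(a,b)\in\mathcal K$. Then the sequence (5) satisfies*
$$\ln(1/\varepsilon_j)\ge(1-C/a)\,\alpha_j\qquad(1\le j\le m_k+1).$$

**Proof.** Define $\omega_{m_k}$ and $H_{m_k+1}$ by (11) as well. We have $\det H_{i+1}/\det H_i=1+\omega_i^TH_i^{-1}\omega_i$ and $\varepsilon_i/2\le\|s_i\|\le2\varepsilon_i$. So (15) yields
$$\varepsilon_{i+1}\le Ci\,\varepsilon_i^2\,(\det H_{i+1}/\det H_i)^{1/2}.$$
Multiplying over $i=1,\dots,j$ gives
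$$\varepsilon_{j+1}\le(Cj)^j\,\varepsilon_1\Big(\prod_{i=1}^j\varepsilon_i\Big)(\det H_{j+1}/\det H_1)^{1/2}.$$

The last quotient equals $\det(I+S^TS)$, where $S=\eta[\omega_1,\dots,\omega_j]$ has $r$ rows. It is the sum of the $2^j$ principal minors of $S^TS$, and those of order greater than $q=\min\{j,r\}$ vanish. By Hadamard's inequality, the minor with index set $\mathcal I$ is at most $\prod_{i\in\mathcal I}(2\eta/\varepsilon_i)^2$. Since $\varepsilon_j\le\dots\le\varepsilon_1\le C\eta$, every minor is at most $\prod_{i=j-q+1}^j(C\eta/\varepsilon_i)^2$. Therefore
$$\varepsilon_{j+1}\le(Cj)^j\,\varepsilon_1\,\eta^q\prod_{i=1}^{j-q}\varepsilon_i.\tag{19}$$

By (14), $\varepsilon_1\le C\mathrm e^{-2a}$ and $\eta\le C\mathrm e^{-b}$. Summing (5) gives $\alpha_{j+1}=2a+qb+\sum_{i=1}^{j-q}\alpha_i$. Induction on (19) now gives $\ln\varepsilon_j\le\gamma_j-\alpha_j$, where for a large constant $C_1$
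$$\gamma_j=C_1j^2+\sum_{i=1}^{j-1-r}\gamma_i\quad(j\ge1),\qquad\gamma_j=0\quad(j\le0).$$
These numbers satisfy $\gamma_{j+1}=\gamma_j+\gamma_{j-r}+C_1(2j+1)$. As $\tau^{-1}+\tau^{-r-1}=1$, the quantity $\max_{i\le j}\gamma_i\tau^{-i}$ grows by at most $C_1(2j+1)\tau^{-j-1}$ from $j$ to $j+1$. It is therefore bounded, and $\gamma_j\le C\tau^j\le C\alpha_j/a$ by (7). ∎

### 4.3. Convergence order of the algorithm

**Lemma 4.5.** *Suppose that Algorithm 2.2, with any schedules, does not stop, and that $\{x_k\}$ has an accumulation point $x^*$ satisfying Assumption 4.1. Then $x_k\to x^*$. Moreover, there is $K$ such that every iteration $k\ge K$ has $r_k=r$, ends in Step 4, and satisfies*
$$\|x_{k+1}-x^*\|\le\big(C\|x_k-x^*\|\big)^{P(m_k)},\qquad\|x_{k+1}-x^*\|\le\exp\big(-P(m_K,\dots,m_k)\big).\tag{20}$$

**Proof.** By monotonicity, $F_k\to0$. Near $x^*$, Lemma 4.3 shows that an iteration at least halves $\|F_k\|$ and moves the iterate by at most $16\|F_k\|/\sigma$. From an iterate sufficiently close to $x^*$, the sequence therefore stays in the neighbourhood of that lemma and has finite length. Hence $x_k\to x^*$, $z_k\to x^*$ and $J_k\to J(x^*)$.

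If $V$ is recomputed at a large index $k$, then for all $l>k$
$$\sigma_{\min}(J_lV)\ge\sigma_r(J_k)-\|J_l-J_k\|\ge\tfrac12\sigma_r(J_l).$$
So $V$ is eventually constant. The late iterates then lie in one affine space, which contains their limit $x^*$. On this space $\|F(x)\|\ge(\sigma/8)\|x-x^*\|$ near $x^*$. Thus, for large $k$, we have $\hat x=x^*$ and $\|z_k-x^*\|\le\|x_k-x^*\|$.

Lemma 4.4 with $a=b=\ln(1/\|x_k-x^*\|)$ gives the first inequality in (20). For the second, let $a_K=b_K=\ln(1/\|x_K-x^*\|)$ and
$$(a_{k+1},b_{k+1})=(1-C/a_k)M_{m_k}(a_k,b_k).$$
If $K$ is large, these vectors lie in $\mathcal K$ and $a_{k+1}\ge2(a_k-C)\ge\frac32a_k$. By Lemma 4.4, $\|x_k-x^*\|\le\mathrm e^{-a_k}$ and $\|z_k-x^*\|\le\mathrm e^{-b_k}$ for all $k\ge K$. Finally, $a_K\prod_{k\ge K}(1-C/a_k)\ge1$ for large $K$, so $a_{k+1}\ge P(m_K,\dots,m_k)$. ∎

By (7), $P(m)\ge m+1$. With the constant schedule, Algorithm 2.2 thus has the Q-order obtained in [7, 8]. The schedules of Section 2 give the following R-orders.

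**Theorem 4.6.** *Let $m\ge1$. For each rank use the schedule $w_1w_2\cdots$, where $w_s$ attains $\Phi_s$ for that rank. Suppose that Algorithm 2.2 does not stop and has an accumulation point $x^*$ satisfying Assumption 4.1, with $r=\operatorname{rank}J(x^*)$. Then $x_k\to x^*$, the run has budget $m$, and its order is at least $\rho^*(m,r)$.*

*If the explicit words (10) are used for rank $r$, the same holds with order at least $\rho_j\tau^{m-j}$.*

**Proof.** By Lemma 4.5, the algorithm eventually follows the schedule for rank $r$. When it completes $w_S$, it has used $N_S=mS(S+1)/2+O(1)$ function values and at most $S(S+1)/2+O(1)$ Jacobians. For $N_S\le N<N_{S+1}$ we thus have $\mathrm{NJ}(N)\le N/m+O(\sqrt N)$. By (8) and (20),
$$|\ln\mathrm{err}(N)|\ge\prod_{s=s_0}^SP(w_s)$$
for a fixed $s_0$. Since $N/N_S\to1$, the order is at least $\liminf P(w_s)^{1/s}$. Now use (9) or Lemma 2.1. ∎

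## 5. Optimality of the order

A *method* is any procedure that at time $t=1,2,\dots$ produces an estimate $\tilde x_t$ and a point $\xi_t$, and requests either $F(\xi_t)$ or $J(\xi_t)$. All its choices are Borel functions of the earlier answers and of a random seed independent of $F$.

**Theorem 5.1.** *Let $1\le r\le n$ and $m\ge1$. There is a probability distribution on maps $F$ that satisfy Assumption 3.1, and Assumption 4.1 with rank $r$ at every solution, such that the following hold almost surely for each method.*

(a) *There is $C$ such that, for all $k\ge1$, every estimate formed from at most $k$ Jacobians and $mk$ function values satisfies*
$$\operatorname{dist}(\tilde x_t,X^*)\ge\exp\big(-Ck^2\rho^*(m,r)^k\big).$$
*In particular, a run with budget $m$ has order at most $\rho^*(m,r)$.*

(b) *A run with budget $m$ that never requests more than $m$ function values in a row has order at most the spectral radius of $M_m$. For $m\le r$ this radius is $\rho_m<m+2$.*

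The starting point can be included in the seed. By Fubini's theorem, each method then has a fixed map $F$ on which these bounds hold almost surely from almost every starting point.

### 5.1. A random system

It suffices to treat $n=r$. For $n>r$, use the map $(x',x'')\mapsto(F(x'),0)$.

Choose a smooth $\varphi$ on $\mathbb R^r$ with $\varphi(u)=1$ for $\|u\|_\infty\le1$ and $\varphi(u)=0$ for $\|u\|_\infty\ge2$. Put $\psi(u)=\varphi(u)(1,u)\in\mathbb R^{r+1}$ and
$$F(x)=x-G(x),\qquad G(x)=\gamma\sum_{l\ge1}\sum_{\nu\in\mathbb Z^r}l^{-2}4^{-l}\,\Theta_{l,\nu}\,\psi(2^lx-\nu).$$
The entries of the $r\times(r+1)$ matrices $\Theta_{l,\nu}$ are independent and uniform on $[-1,1]$.

At most $4^r$ terms of level $l$ are nonzero at any point, and their derivatives up to order two are $O(\gamma l^{-2})$. Fix $\gamma>0$ so small that, for all admissible coefficients, $\|G'\|\le\frac14$, $G'$ is 1-Lipschitz, and each term of level $l$ has norm at most $4^{-l}/4$. Then $F$ has a unique zero $x^*$, its Jacobian is nonsingular, and $\|F(x)\|\ge\frac34\|x-x^*\|$. Both assumptions hold.

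Choose measurably an affine hyperplane $\Gamma_t$ through $\xi_t$ and the last $r-1$ earlier function points, or all of them if there are fewer. Choose another, $\Gamma_t'$, through $\tilde x_t$. Put $d_t=\operatorname{dist}(x^*,\Gamma_t\cup\Gamma'_t)$.

For a term $(l,\nu)$ write $u_i=2^l\xi_i-\nu$ and $u^*=2^lx^*-\nu$. Let $\mathcal S_t(l,\nu)$ be the space of $v\in\mathbb R^{r+1}$ such that $v^T\psi(u_i)=0$ at all function requests $i<t$, and $v^T\psi'(u_i)=0$ at all Jacobian requests $i<t$. The *central* term of level $l$ is the one with $u^*\in[-\frac12,\frac12)^r$.

**Lemma 5.2.** *Almost surely there is $\delta>0$ such that, for all $t,l\ge1$, the central term $(l,\nu)$ and every unit vector $v\in\mathcal S_t(l,\nu)$ satisfy*
$$d_t\ge\delta\,t^{-2}l^{-4}4^{-l}\,|v^T\psi(u^*)|.$$

**Proof.** Fix $t,l,\nu$ and $\delta>0$. Put $g_v(x)=\gamma l^{-2}4^{-l}v^T\psi(2^lx-\nu)$. Let $\mathcal E_\nu$ be the event that $d_t<\delta|g_v(x^*)|$ for some unit $v\in\mathcal S_t(l,\nu)$. Condition on the seed and on all coefficients except $\Theta=\Theta_{l,\nu}$. We claim that $\mathcal E_\nu$ has conditional probability at most $C\delta$, with $C$ depending only on $r$.

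The uniform density on the cube is at most a constant times the standard Gaussian density. So we may take $\Theta$ Gaussian and bound the probability that $\Theta$ lies in the cube and $\mathcal E_\nu$ occurs. Each answer is equivalent to a list of products $\Theta q$, with vectors $q$ determined by earlier answers. By induction on $t$, the first $t-1$ answers determine $\Theta$ on $\mathcal S_t^\perp$ and leave its restriction to $\mathcal S_t$ standard Gaussian.

Condition on these answers and choose an orthonormal basis of $\mathcal S_t$. On $\mathcal E_\nu$, some basis vector $v$ and some $\Gamma\in\{\Gamma_t,\Gamma'_t\}$ satisfy
$$\operatorname{dist}(x^*,\Gamma)<\delta'|g_v(x^*)|,\qquad\delta'=\sqrt{r+1}\,\delta.\tag{21}$$
Fix $v$ and $\Gamma$, and let $\zeta$ be a unit normal of $\Gamma$. The coordinate $\zeta^T\Theta v$ is standard normal and independent of the remaining coordinates, which we also fix.

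Suppose two values of this coordinate give matrices in the cube that satisfy (21). Call the maps $G,\bar G$ and the zeros $x,\bar x$, labelled so that $|g_v(x)|\ge|g_v(\bar x)|$. Then $G=\bar G+s\zeta g_v$, where $s$ is the difference of the two values, and
$$x-\bar x=\bar G(x)-\bar G(\bar x)+s\,g_v(x)\zeta.$$
Since $\bar G$ is $\frac14$-Lipschitz, $\|x-\bar x\|\le\frac43|sg_v(x)|$, and hence $|\zeta^T(x-\bar x)|\ge\frac23|sg_v(x)|$. But (21) gives $|\zeta^T(x-\bar x)|<2\delta'|g_v(x)|$. So $|s|<3\delta'$, and the claim follows by summing over $v$ and $\Gamma$.

Let $x^\nu$ be the zero obtained by setting $\Theta_{l,\nu}=0$. It does not depend on $\Theta_{l,\nu}$, and $\|x^\nu-x^*\|\le4^{-l}/3$. If $(l,\nu)$ is central, then $\|2^lx^\nu-\nu\|_\infty\le1$. This inequality in turn implies $\|2^lx^*-\nu\|_\infty\le\frac32$, which holds for at most $4^r$ indices $\nu$. Therefore
$$\sum_\nu\Pr\big(\mathcal E_\nu,\ (l,\nu)\text{ central}\big)\le C\delta\sum_\nu\Pr\big(\|2^lx^\nu-\nu\|_\infty\le1\big)\le4^rC\delta.$$
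Replace $\delta$ by $\delta t^{-2}l^{-2}$, sum over $t$ and $l$, and let $\delta\to0$. ∎

### 5.2. The information in the answers

At time $t$, let $f$, $f'$ and $j$ be the times of the last function request, the $(r+1)$th last function request and the last Jacobian request before $t$. A missing time is set to $0$. Put $\ell_0=1$ and $\ell_t=\max\{\ell_{t-1},\log_2(1/d_t)\}$. Below, $C$ may depend on the realization.

**Lemma 5.3.** *Almost surely, for all $t\ge1$,*
$$\log_2(1/d_t)\le\ell_f+\min\{\ell_f,\max\{\ell_j,\ell_{f'}\}\}+Ct.$$

**Proof.** Suppose inductively that $\ell_{t-1}<\infty$. Fix an integer $l_0$ with $2^{l_0}\ge3\sqrt r$. Since $\|\xi_i-x^*\|\ge2^{-\ell_i}$, the central term of any level $l\ge\ell_i+l_0$ has $\|u_i\|_\infty>2$. Request $i$ then places no condition on $\mathcal S_t$.

First consider the levels $l\ge\lceil\ell_f\rceil+l_0$, at which no function request matters. A Jacobian point can have $1<\|u_i\|_\infty<2$ only if $\frac12<2^l\|\xi_i-x^*\|_\infty<\frac52$. This happens for at most three values of $l$. So at one of the first $3t$ of these levels, $\nabla\varphi$ vanishes at all Jacobian points. There $(1,0,\dots,0)\in\mathcal S_t$, and Lemma 5.2 gives
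$$\log_2(1/d_t)\le2\ell_f+4\log_2l+Ct.\tag{22}$$

Next suppose that $R=\max\{\ell_j,\ell_{f'}\}<\ell_f$, and take $l=\lceil R\rceil+l_0$. Only the last $r$ function points can matter, and they lie on $\Gamma_f$. Write the signed distance to $\Gamma_f$, measured in the variable $u$, as $v^T(1,u)$. Then $v\in\mathcal S_t$. The number $h=|v^T\psi(u^*)|$ satisfies $h\ge2^{l-\ell_f}$, and $\|v\|\le h+\sqrt r+1$. Thus $h/\|v\|\ge2^{R-\ell_f}/C$, and Lemma 5.2 gives
$$\log_2(1/d_t)\le\ell_f+R+4\log_2l+Ct.\tag{23}$$

In both cases $l\le\ell_{t-1}+Ct$. So (22) gives $\ell_t\le3\ell_{t-1}+Ct$, and hence $\ell_t\le C4^t$. It follows that $\log_2l\le Ct$ in (22) and (23). ∎

**Proof of Theorem 5.1.** Define $\beta_0=1$ and
$$\beta_t=\beta_f+\min\{\beta_f,\max\{\beta_j,\beta_{f'}\}\}.$$
This sequence is nondecreasing. By Lemma 5.3, $\max_{i\le t}\ell_i/\beta_i$ increases by at most $Ct$ at time $t$. Hence
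$$\log_2(1/\|\tilde x_t-x^*\|)\le\ell_t\le Ct^2\beta_t.\tag{24}$$

The Jacobian requests cut the first $t-1$ requests into runs of function requests, of lengths $i_0,\dots,i_{k'}\ge0$. If $(\beta_f,\beta_t)=(a,b)$ at a Jacobian request, the subsequent values of $\beta$ are $\alpha_1,\alpha_2,\dots$ from (5), up to and including the next Jacobian request. The initial run behaves in the same way with $(a,b)=(1,1)$. Therefore
$$(\beta_f,\beta_t)=\tilde M_{i_{k'}}\cdots\tilde M_{i_0}(1,1),$$
where $\tilde M_i=M_i$ for $i\ge1$ and $\tilde M_0(a,b)=(a,2a)$. On $\mathcal K$ we have $\tilde M_i\le M_m$ for $i\le m$. Together with (24), this proves (b).

For (a), we use the inequality $M_1\tilde M_{i-1}v\ge\tilde M_0M_iv$ for $v\in\mathcal K$ and $i\ge1$. For $i=1$ both sides equal $(2a,4a)$. For $i\ge2$ it reads $(2\alpha_{i-1},2\alpha_{i-1}+\alpha_i)\ge(\alpha_i,2\alpha_i)$. Thus replacing adjacent lengths $(i,0)$ by $(i-1,1)$ does not decrease the product.

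After finitely many such replacements, all zero lengths stand at the start, where they change $(1,1)$ to at most $(1,2)$. What remains is a word $w$ with at most $k+1$ letters and sum at most $mk$. Enlarging a letter does not decrease $P$, so
$$\beta_t\le4P(w)\le4\Phi_{k+1}\le4(\rho^*)^{k+1}.$$
Since $t\le(m+1)k+1$, inequality (24) proves (a). ∎

## 6. Values of the order

**Lemma 6.1.** *Let $j\ge2$, $\rho=\rho_j$ and $D=D_j$. Suppose that $\tau\le\theta\le1+1/j$ and $D-1\le1/(\theta-1)\le D$. Then $\rho^*(m,r)\le\rho\,\theta^{m-j}$ for every $m$.*

**Proof.** Note that $D=\rho-2/\rho$ and $j+2=\rho+2/\rho$. The hypothesis gives $\theta^{\pm1}\ge1\pm1/D$. By Bernoulli's inequality, $\theta^h\ge1+h/D$ for all integers $h$. Define the sublinear function
$$W(a,b)=\max_{h\in\mathbb Z}\ \theta^{-h}\big(2a+(\rho-2+h)b\big)$$
on $\mathcal K$. We claim that
$$W(M_iv)\le\rho\,\theta^{i-j}W(v)\qquad(v\in\mathcal K,\ i\ge0).\tag{25}$$

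*Case 1: $1\le i\le r$.* Normalize $v=(a,1)$ and put $s=2a+i-2/\rho>0$. Then $s=2a+\rho-2+(i-j)$, so $s+h\le\theta^{i-j+h}W(v)$ for all integers $h$. By (6),
$$W(M_iv)=\max_h\ \theta^{-h}\big(\rho s+h(s+2/\rho)\big).$$
If $h(s-D)\le0$, the bracket is at most $\rho(s+h)$. If $h(s-D)>0$, it is at most $\rho s(1+h/D)\le\rho\theta^hs$. Both bounds are at most $\rho\theta^{i-j+h}W(v)$.

*Case 2: $i=0$.* The cone $\mathcal K$ is generated by $(1,1)$ and $(1,2)$, and $W(a,b)\ge2a+(\rho-2)b$. By sublinearity it suffices to check
$$W(1,2)\le\rho^2\theta^{-j},\qquad W(2,2)\le2\rho(\rho-1)\theta^{-j}.$$
The left sides are $2Q$ and $2\theta Q$, where $Q=\max_h\theta^{-h}(\rho-1+h)$. Since $\rho-2\le1/(\theta-1)\le\rho$, this maximum is attained at $h=0$ or $h=1$. So we need
$$2(\rho-1)\theta^j\le\rho^2,\qquad2\theta^{j-1}\le\rho,\qquad\theta^{j+1}\le\rho,\qquad\theta^j\le\rho-1.$$
For $j=2$ these follow from $\theta\le3/2$ and $\rho=2+\sqrt2$. For $j=3$ they follow from $\theta\le4/3$ and $\rho>4.5$. For $j\ge4$ they follow from $\theta^j<\mathrm e<\rho/2$.

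*Case 3: $i>r$.* Use induction, (6), sublinearity, and $\theta^{-1}+\theta^{-r-1}\le1$.

This proves (25). Since $W(a,b)\ge a$ and $\rho\theta^{-j}\ge1$, we get $\Phi_k\le W(1,1)(\rho\theta^{m-j})^k$ for all $k$. ∎

Recall $p$ from (4). Call the rank $r$ *exceptional* if $D_p<\tau^r$.

**Theorem 6.2.**

(a) *If $m\le p$, then $\rho^*(m,r)=\rho_m$.*

(b) *If $m\ge p$ and $r$ is not exceptional, then $\rho^*(m,r)=\rho_p\tau^{m-p}$. There are $O(R/\ln R)$ exceptional ranks up to $R$.*

(c) *For every $r$ and every $m\ge p$,*
$$\rho_p\tau^{m-p}\le\rho^*(m,r)\le\frac{\tau^{m+2}}{\mathrm e\ln\tau}.$$
*As $r\to\infty$, we have $p\sim r/\ln r$, and both bounds are asymptotic to $\tau^mr/(\mathrm e\ln r)$, uniformly in $m$. In particular, $\rho^*(r,r)\sim r^2/(\mathrm e\ln^2r)$.*

*In cases (a) and (b), the explicit words (10) with $j=\min\{m,p\}$ attain $\rho^*$.*

**Proof.** All lower bounds, and the last statement, come from Lemma 2.1. For $m=1$, the bound $\Phi_s\le2^s$ gives $\rho^*=2=\rho_1$. A rank with $p=1$ is exceptional. So in (a) and (b) we may assume $j=\min\{m,p\}\ge2$.

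Put $T=\tau^r=1/(\tau-1)$ and $\theta=\max\{\tau,1+1/D_j\}$. Since $T+1\ge D_j$, the number $1/(\theta-1)=\min\{T,D_j\}$ lies in $[D_j-1,D_j]$. It is also at least $j$. For $j\ge3$ this follows from $D_j\ge j+1$. For $j=2$ it holds because $p\ge2$ forces $r\ge2$, and hence $\tau<3/2$. Thus Lemma 6.1 applies. In (a) we have $j=m$, and in (b) we have $\theta=\tau$. This proves both formulas.

For (c), let $\Lambda=\tau^2/(\mathrm e\ln\tau)=\max_{x\in\mathbb R}(x+2)\tau^{-x}\ge2$. For $0\le i\le r$ we have $\alpha_{i+1}\le(i+2)b\le\Lambda\tau^ib$. By (5), the bound $\alpha_{i+1}\le\Lambda\tau^ib$ extends to all $i\ge0$. Hence $\Phi_s\le(\Lambda\tau^m)^s$.

The asymptotics follow from
$$r=\frac{\ln T}{\ln(1+1/T)}.\tag{26}$$
This gives $T\sim r/\ln r$. Also $p=T+O(1)$, $\rho_p\sim T$, $\tau^{-p}\to1/\mathrm e$ and $\ln\tau\sim1/T$.

Finally, an exceptional rank has $D_p<T<D_{p+1}-1$. This interval has length $O(p^{-2})$, and on it the right side of (26) has derivative $O(1+\ln p)$. So each value of $p$ accounts for $O(1)$ exceptional ranks, which gives the count in (b). ∎

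Table 1 lists some values, computed from the formulas above. None of its ranks is exceptional. The column for even spacing is the spectral radius of $M_m$, which by Theorem 5.1(b) bounds every method that takes a Jacobian after each $m$ function values.

**Table 1.** Orders for one Jacobian per $m$ function values.

| $r$ | $m$ | $p$ | $m$-step LM [7, 8] | Bound for even spacing | $\rho^*(m,r)$ |
|---|---|---|---|---|---|
| 2 | 5 | 2 | 6 | 10.42 | 10.75 |
| 3 | 3 | 2 | 4 | 4.56 | 4.71 |
| 5 | 5 | 3 | 6 | 6.70 | 7.53 |
| 5 | 10 | 3 | 11 | 24.26 | 26.42 |
| 10 | 5 | 5 | 6 | 6.70 | 6.70 |
| 10 | 10 | 5 | 11 | 11.83 | 15.61 |
| 100 | 100 | 28 | 101 | 101.98 | 339.4 |

## 7. Conclusions

Under a Lipschitz Jacobian and a local error bound of rank $r$, the best R-order that can be guaranteed with an average of one Jacobian per $m$ function values is $\rho^*(m,r)$. Algorithm 2.2 attains it without knowing $r$. It exceeds $m+1$ for every $m\ge2$, and for $m=r\to\infty$ it exceeds the bound for even spacing by an unbounded factor.

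For exceptional ranks and $m>p$, the optimal order is given by the limit (9) and the bounds of Theorem 6.2(c), but not in closed form. The optimality statement concerns maps with Lipschitz Jacobian, and smoother classes may allow more. All orders are asymptotic statements in exact arithmetic, and we have not tested the algorithm in floating point.
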